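\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\it Theorem}
\newtheorem{proposition}{\it Proposition}
\newtheorem{lemma}{\it Lemma}
\newtheorem{example}{\it Example}
\newcommand{\Cf}{C_{\text{f}}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Feedback Capacity with ARMA Gaussian Noises: Minimal Polynomial Equations and All Orders with a Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how explicitly the feedback capacity of a channel with autoregressive moving-average (ARMA) Gaussian noise can be expressed. For all ARMA$(2,2)$ and all ARMA$(1,3)$ noises, we obtain the exact power--rate relation and the optimal code in closed form. We prove that this list is complete: for every other pair of orders, apart from lower ones, there is no formula in radicals. For noises of any order $m$, we show that capacity and power satisfy one of $m$ irreducible polynomial equations, each of which is needed on an open set of channels. We find their exact degrees in the power and prove that their Galois groups contain the alternating group. The first equation is that of the scalar lower bound of Fang and Zhu; the others replace their higher-order bounds by equalities.
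\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} feedback capacity of colored Gaussian noise channels was expressed by Cover and Pombra \cite{CP} as a limit of finite-block optimizations, and much of the later work has aimed at making this limit explicit. In \cite{Kim}, Kim derived a stationary variational characterization. In \cite{DO}, Derpich and {\O}stergaard found a gap in its reduction to pure feedback filters, which has since been addressed by Fay and Sabag \cite{FS} and by Su {\em et al.} \cite{SXH}. In \cite{LH}, Liu and Han described the optimal filter for ARMA noises through a system of polynomial equations. In \cite{LE}, Li and Elia gave convergent numerical bounds, while Gattami \cite{Gat} and Sabag {\em et al.} \cite{SKH} gave finite-dimensional convex programs. Most recently, in \cite{SH}, Su and Han proved that a Schalkwijk--Kailath (SK) code of order at most $\max\{p,q\}$ attains the capacity for every ARMA$(p,q)$ noise. The characteristic roots of that code remain to be optimized.

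Much less is known about expressions in terms of a single polynomial equation. Kim \cite{KimMA,Kim} showed that the capacity for first-order noises is determined by a quartic. Butman \cite{But} and Elia \cite{Eli} obtained lower bounds of this kind for autoregressive noises. In \cite{FZ}, Fang and Zhu used a Kalman filter with $n$ unstable modes to obtain lower bounds for all ARMA noises, and asked about their tightness and their relation to \cite{LH}. In \cite{SHS}, Su {\em et al.} expressed the best rate of second-order codes for autoregressive noises as a supremum over two roots, and identified the capacity for interleaved first-order noises. To our knowledge, no closed form has been given for all noises of order two, and it was not known whether one exists in higher orders.

We approach the question by studying all complex critical points of the power of a code at a fixed rate. The use of algebraic degrees and Galois groups in optimization goes back at least to Bajaj \cite{Baj}; see also \cite{NRS}. The closest counts of critical points are those for $\mathcal H_2$ model reduction \cite{LKD} and for Hankel low-rank approximation \cite{OSS}, and the integers $D_{m,n}$ below also occur in the latter problem. Our main tool is a recursion: when one pole of the noise is made weak, the design problem splits into smaller design problems of the same form.

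Let $P^*(R)$ denote the least power at which the feedback capacity is $R$. The results are as follows.
\begin{enumerate}
\item For ARMA$(m,m)$ noises, the optimal codes of order $n$ are governed by one irreducible polynomial, whose degree in the power is
\begin{equation}\label{D}
D_{m,n}=\sum_{j=0}^{n-1}\binom{m-n+j}{j}3^j .
\end{equation}
Every $n\le m$ occurs on an open set of channels, and the Galois group contains the alternating group (Theorem~\ref{main}). For $m=2,3,4$, the degrees are $(1,4)$, $(1,7,13)$, and $(1,10,34,40)$.
\item For all ARMA$(2,2)$ and ARMA$(1,3)$ noises, $P^*(R)$ and the optimal code are given by explicit equations of degree at most four (Theorem~\ref{closed}).
\item No other orders, apart from lower ones, admit a formula in radicals for $P^*(R)$. For the inverse function, none exists beyond Kim's first-order case (Theorem~\ref{class}).
\end{enumerate}
We also show that the bounds of \cite{FZ} with $n\ge2$ are strict at all but finitely many powers, unless the noise has a special composite form (Proposition~\ref{strict}). The optimality of SK codes is taken from \cite{SH}, and the optimality conditions we start from are versions of those in \cite{Kim,LH}.

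Section~II collects the known results that we use. Section~III contains the new results and their proofs, and Section~IV concludes.

\section{Preliminaries}

Logarithms are to base $2$, and $\int$ denotes the average over the unit circle. The variable $z$ is the unit delay, written $z^{-1}$ in \cite{FZ}. For power series we use the bilinear pairing $\langle F,G\rangle=\sum_jF_jG_j$ and the Hardy space $\mathcal H^2$ with norm $\|\cdot\|$. A property holds for \emph{general} parameters if it holds outside a proper algebraic subset.

\subsection{Feedback Capacity}

The channel is $\mathbf y_k=\mathbf x_k+\mathbf v_k$, with noiseless feedback, average power constraint $\Pb$, and stationary noise
\[
\mathbf v_k=\sum_{i=1}^pf_i\mathbf v_{k-i}+\widehat{\mathbf v}_k+\sum_{j=1}^qg_j\widehat{\mathbf v}_{k-j}.
\]
Here $\{\widehat{\mathbf v}_k\}$ is white Gaussian, and we measure power in units of its variance. Put
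\[
H(z)=\frac{N(z)}{Q(z)}=\frac{1+\sum_jg_jz^j}{1-\sum_if_iz^i},
\]
and assume that $N$ and $Q$ have no zeros in $|z|\le1$. Coefficients may vanish, so the class ARMA$(p,q)$ includes all lower orders. By \cite[Theorem~3.2]{Kim}, which is not affected by \cite{DO},
\begin{equation}\label{kim}
\Cf(\Pb)=\sup\Big\{\tfrac12\int\log\big(S+|Y|^2\big):\ \int S+\|Y-H\|^2\le\Pb\Big\},
\end{equation}
where $S\ge0$ is a spectral density and $Y\in1+z\mathcal H^2$ has real coefficients. The function $\Cf$ increases continuously and strictly from $0$ to $\infty$, and $P^*$ is its inverse. For nonwhite noise, the maximizer in \eqref{kim} is unique \cite[Corollary~2.5]{SXH}.

\subsection{Linear Feedback Codes}

For $\rho\ne0$, let $\mathcal A_n(\rho)\cong\CC^{n-1}$ be the space of polynomials
\[
A(z)=1+\alpha_1z+\dots+\alpha_{n-1}z^{n-1}+\rho z^n=\prod_{j=1}^n(1-a_jz).
\]
Put $A^\#(z)=z^nA(1/z)$ and $\Theta=A^\#/A=\sum_j\theta_jz^j$, so that $\theta_0=\rho$ and $\Theta(1/z)=1/\Theta(z)$. We call $A$ a \emph{design} of order $n$ if it is real and all $|a_j|<1$. The associated SK code transmits the Kalman prediction error of a message process that obeys the linear recurrence with characteristic roots $\lambda_j=1/a_j$.

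Su and Han \cite[Theorem~2.1, Lemma~3.1, Theorem~3.2]{SH} proved that this code has rate $-\log|\rho|$ and power
\[
J(A)=\min\{\|X\|^2:\ X\in z\mathcal H^2,\ H+X\in\Theta\mathcal H^2\},
\]
and that, for nonwhite noise and each $\Pb>0$, some design of order at most $\max\{p,q\}$ has power $\Pb$ and rate $\Cf(\Pb)$. For white noise, every design is optimal. Thus
\begin{equation}\label{min}
P^*(R)=\min\{J(A):\ A\text{ is a design},\ |\rho|=2^{-R},\ n\le\max\{p,q,1\}\}.
\end{equation}
Write $Y=H+X=\Theta O$, where necessarily $O(0)=1/\rho$. Expanding $\|\Theta O-H\|^2$ and minimizing over the other coefficients of $O$ gives
\begin{equation}\label{J}
O=\frac1\rho+\sum_{j\ge1}\langle H,z^j\Theta\rangle z^j,\qquad
J=\|H\|^2+\frac1{\rho^2}-\frac2\rho\langle H,\Theta\rangle-\sum_{j\ge1}\langle H,z^j\Theta\rangle^2 .
\end{equation}

We note three consequences. First, an optimal design is \emph{critical}, that is, a critical point of $J$ on $\mathcal A_n(\rho)$. Second, it is unique for nonwhite noise: by Jensen's formula, $(0,Y)$ is the maximizer in \eqref{kim}, and the $a_j$ are all the zeros of $Y$ in $|z|<1$. Third, $\sqrt{P^*(R)}$ is the distance from $H$ to a set that depends only on $R$, so $P^*$ is jointly continuous in $(f,g,R)$.

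If the $a_j$ are distinct, the minimizer is a combination of kernels, $X=\sum_jc_jz/(1-a_jz)$, and $(X/\Theta)(1/a_j)=c_j\Theta'(a_j)$. Define
\[
\nu_j=c_j\Theta'(a_j)O(a_j).
\]
When $H$ is finite at $1/a_j$, this equals $O(a_j)O(1/a_j)$. The next lemma restates the optimality conditions of \cite{Kim,LH} in the form we need.

\begin{lemma}\label{cert}
A design with distinct $a_j$ is critical if and only if the $\nu_j$ have a common value $\nu$. Call it \emph{certified} if, in addition, $O$ has no zeros in $|z|\le1$ and $0<\nu<|O|^2$ on $|z|=1$. A certified design is optimal. If it is a nondegenerate critical point, then a certified design of the same order exists for all nearby $(f,g,\rho)$.
\end{lemma}

\begin{IEEEproof}
The variations that fix $\rho$ are those with $\sum_jda_j/a_j=0$. Since $O$ is a minimizer and $(d\Theta)(a_j)=-\Theta'(a_j)\,da_j$, they give
\[
dJ=2\langle O\,d\Theta,X\rangle=-2\sum_j\nu_j\,da_j/a_j .
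\]
This proves the first claim.

Now let $A$ be certified. On the circle, $Y-H-\nu/\overline Y=X-\nu\Theta(z)/O(1/z)$. The poles of the right side at the points $1/a_j$ cancel. It is therefore analytic in $1\le|z|\le\infty$, and so orthogonal to $z\mathcal H^2$. The function $\psi(y)=\max_{u\ge|y|^2}(\nu\ln u-u)$ is concave on $\CC$, with gradient $2(\nu/\overline y-y)$ where $|y|^2>\nu$. Every pair $(S,Y_1)$ in \eqref{kim} satisfies
\[
\nu\int\ln(S+|Y_1|^2)-\int S-\|Y_1-H\|^2\le\int\psi(Y_1)+2\langle Y_1,H\rangle-\|H\|^2,
\]
with equality at $(0,Y)$. The right side is concave on $1+z\mathcal H^2$ and stationary at $Y$. Hence $(0,Y)$ attains $\Cf(J(A))$, and its rate is $\log|O(0)|=-\log|\rho|$.

The last claim follows from the implicit function theorem, because the remaining conditions are open.
\end{IEEEproof}

\subsection{Algebraic Tools}

We use four standard facts.
\begin{itemize}
\item[(T1)] Let $\mathcal N\subset\mathbb R_{\ge0}^m$ be a lattice polytope containing $0$ and the unit vectors. The common zero set in $\CC^m$ of polynomials with exponents in $\mathcal N$ has at most $m!\operatorname{vol}\mathcal N$ irreducible components. This is the refined B\'ezout theorem \cite[Section~12.3]{Ful}, applied to the monomial embedding of $\CC^m$, whose degree is $m!\operatorname{vol}\mathcal N$ \cite{Kus}.
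\item[(T2)] If a hypersurface $\Sigma\subset\CC^m$ misses $0$, then $\pi_1(L\setminus\Sigma)\to\pi_1(\CC^m\setminus\Sigma)$ is onto for a general line $L$ through $0$ (Zariski's theorem \cite{Zar}).
\item[(T3)] Suppose a polynomial over a unique factorization domain specializes to a nonzero polynomial over a field. Then its factorizations specialize as well. In characteristic zero, the Galois group of the specialized polynomial is a subquotient of the original group \cite[Chapter~VII]{Lang}.
\item[(T4)] A solvable transitive group of prime degree $d$ has order dividing $d(d-1)$, and a solvable primitive group has prime-power degree \cite{DM}. In particular, a transitive group of degree $6$ and order divisible by $5$, being $2$-transitive, is not solvable.
\end{itemize}

\section{Feedback Capacity for ARMA Gaussian Noises}

We first count the critical points and determine how they are permuted. The results on capacity follow from this analysis.

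\subsection{The Critical Equations}

A general ARMA$(m,m)$ noise has
\begin{equation}\label{pf}
H(z)=1+\sum_{i=1}^m\frac{r_iz}{1-s_iz},
\end{equation}
with $r_i\ne0$ and distinct $s_i$ satisfying $0<|s_i|<1$. Put
\[
x=z+z^{-1},\quad x_i=s_i+s_i^{-1},\quad \Pi(x)=\prod_i(x-x_i),\quad \kappa_i=\frac1{(s_i-s_i^{-1})\Pi'(x_i)},
\]
\[
\phi_m(v)=2\sum_i\frac{v_i}{s_i}+\sum_{i,j}\frac{v_iv_j}{1-s_is_j},\qquad
\ell_i(v)=\frac12\frac{\partial\phi_m}{\partial v_i}=\frac1{s_i}+\sum_j\frac{v_j}{1-s_is_j}.
\]
All principal minors of the Cauchy matrix $\mathsf C=[1/(1-s_is_j)]$ are nonzero. We call $A\in\mathcal A_n(\rho)$ \emph{admissible} if it is coprime to $A^\#$ and all $A(s_i)\ne0$. We call it \emph{regular} if, in addition, all $A^\#(s_i)\ne0$. Every design is admissible.

\begin{proposition}\label{system}
Put $t_i=\rho r_i$ and $v_i=t_i\Theta(s_i)$. Then
\begin{equation}\label{Jphi}
J(A)=\rho^{-2}\,[1-\phi_m(v)]-[1-\phi_m(r)],
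\end{equation}
which extends $J$ to all admissible $A$. For $1\le n\le m+1$, an admissible $A$ is critical if and only if there is a polynomial $E$ of degree at most $m-n$ (so $E=0$ when $n=m+1$) such that
\begin{equation}\label{crit}
t_i\,\ell_i(v)=\kappa_is_i^{-n}A(s_i)^2E(x_i),\qquad i=1,\dots,m.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have $\langle H,\Theta\rangle=\rho+\sum_ir_i(\Theta(s_i)-\rho)/s_i$, and $\langle H,z^j\Theta\rangle=\sum_ir_is_i^{j-1}\Theta(s_i)$ for $j\ge1$. Substituting in \eqref{J} gives \eqref{Jphi}.

A tangent vector $\dot A$ has no terms of degree $0$ or $n$. Thus the Laurent polynomial $\dot A(1/z)A(z)-A(1/z)\dot A(z)$, which is odd under $z\mapsto1/z$, equals $(z-z^{-1})T(x)$ with $\deg T\le n-2$. By coprimality, $\dot A\mapsto T$ is injective, and hence bijective. Moreover,
\begin{equation}\label{tan}
\dot\Theta(s_i)=s_i^n(s_i-s_i^{-1})\,T(x_i)/A(s_i)^2 .
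\end{equation}
By Lagrange interpolation, the vectors that annihilate all $(T(x_i))_i$ are exactly the vectors $(E(x_i)/\Pi'(x_i))_i$ with $\deg E\le m-n$. This gives \eqref{crit}.
\end{IEEEproof}

Let $\mathcal P(m,n,\rho,t)$ denote the set of admissible critical points of $F(A)=\phi_m(v)$ on $\mathcal A_n(\rho)$. In the next two propositions, $s_1,\dots,s_m,\rho$ are fixed points of the unit disc that are algebraically independent over $\QQ$, and $t$ varies in $\CC^m$.

\begin{proposition}\label{count}
Let $1\le n\le m$. For general $t$, the set $\mathcal P(m,n,\rho,t)$ has exactly $D_{m,n}$ elements. All of them are regular and nondegenerate.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Upper bound.} Let $y_i$ be the right side of \eqref{crit} divided by $t_i$. Solving $\ell(v)=y$ for $v$ turns \eqref{crit} into the polynomial system
\[
t_iA^\#(s_i)=A(s_i)\sum_j(\mathsf C^{-1})_{ij}\,(y_j-s_j^{-1}),\qquad i=1,\dots,m.
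\]
The unknowns are the $n-1$ free coefficients of $A$ and the $m-n+1$ coefficients of $E$. The corresponding exponent vectors $(\mathbf a,\mathbf e)\ge0$ satisfy $|\mathbf e|\le1$ and $|\mathbf a|\le1+2|\mathbf e|$. This polytope has normalized volume
\[
\frac{m!}{(m-n)!\,(n-1)!}\int_0^1u^{m-n}(1+2u)^{n-1}\,du=D_{m,n},
\]
as one sees by writing $1+2u=(1-u)+3u$. By (T1), it suffices to exhibit $D_{m,n}$ regular nondegenerate critical points.

\emph{Step 2: An irreducible family.} For regular $A$, multiplying \eqref{crit} by $\Theta(s_i)$ gives the equivalent system $\Gamma(v)=\Psi(A,E)$, where
\[
\Gamma_i(v)=v_i\ell_i(v),\qquad\Psi_i(A,E)=\kappa_i\widehat A(x_i)E(x_i),\qquad
\widehat A(x)=A(z)A(1/z)=\rho\prod_j(x-\xi_j),
\]
and $\xi_j=a_j+a_j^{-1}$. We claim that $I=\{(A,E,v):\Gamma(v)=\Psi(A,E)\}\subset\CC^{2m}$ is irreducible.

The leading forms $v_i(\mathsf Cv)_i$ have no common zero except $0$, so $\Gamma:\CC^m\to\CC^m$ is finite of degree $2^m$. Put $O_v=1+\sum_iv_iz/(1-s_iz)$, so that $\ell_i(v)=O_v(s_i)/s_i$. For each subset $\mathcal S\subseteq\{1,\dots,m\}$, the choice
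\begin{equation}\label{zeros}
O_v=\prod_{i\in\mathcal S}\frac{1-z/s_i}{1-s_iz}
\end{equation}
gives a zero of $\Gamma$ with support $\mathcal S$. There are $2^m$ of these, so the branch hypersurface $\Sigma$ of $\Gamma$ misses $0$.

Next, $\Psi$ is dominant. For $n=1$ it is a linear isomorphism. For $n\ge2$, take $E=1$ and a general $A$. A vector in the kernel of $d\Psi$ satisfies $\dot{\widehat A}+\widehat A\dot E=c\,\Pi$ for some constant $c$. Evaluating at the $\xi_j$ and using $\sum_j\dot a_j/a_j=0$ gives
\[
c\sum_j\frac{\Pi(\xi_j)}{\widehat A'(\xi_j)(a_j-a_j^{-1})}=0 .
\]
The sum has a pole along $a_1=1$, so it is not identically zero. Thus $c=0$, and then $\dot A=0$ and $\dot E=0$.

Since $\Psi$ is dominant and linear in $E$, a general line through $0$ is the image of a line $\{(A,uE):u\in\CC\}$. By (T2), the connected covering of $\CC^m\setminus\Sigma$ defined by $\Gamma$ remains connected when pulled back by $\Psi$. Every component of $I$ has dimension at least $m$ and is finite over the $(A,E)$-space, so it meets this pullback. Hence $I$ is irreducible of dimension $m$, and it dominates both the $(A,E)$-space and the $v$-space.

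The regular critical points form the fibers of the rational map $I\dashrightarrow\CC^m$ given by $t_i=v_i/\Theta(s_i)$. Counting dimensions, we obtain:
\begin{itemize}
\item[$(*)$] For general $t$, a given nonzero polynomial in $(A,E)$, or in $v$, vanishes at no regular critical point.
\end{itemize}

\emph{Step 3: Boundary cases.} For $n=1$, the space $\mathcal A_1(\rho)$ is one regular point. We also need $n=m+1$. In that case \eqref{tan} shows that $A\mapsto(\Theta(s_i))_i$ is a local isomorphism. The quadratic $\phi_m$ has one critical point $v^*$. It is nondegenerate, and its entries are nonzero by \eqref{zeros}. The equations $t_iA^\#(s_i)=v_i^*A(s_i)$ are linear in $A$. So for general $t$ there is exactly one critical point, which is nondegenerate and is a general point of $\mathcal A_{m+1}(\rho)$. With $D_{m,m+1}=1$, Pascal's rule gives
\begin{equation}\label{rec}
D_{m,n}=D_{m-1,n}+3D_{m-1,n-1},\qquad2\le n\le m.
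\end{equation}

\emph{Step 4: Induction on $m$.} Let $2\le n\le m$. Fix a general $t'=(t_1,\dots,t_{m-1})$ and let $t_m=\epsilon^2\to0$. Take affine coordinates $(u,\eta)$ on $\mathcal A_n(\rho)$ with $u=A(s_m)$. Then
\begin{equation}\label{split}
F=F_0+\frac{2\epsilon^2c\beta}{u}+\frac{\gamma\epsilon^4c^2}{u^2},
\end{equation}
where $v'=(v_1,\dots,v_{m-1})$ and
\[
F_0=\phi_{m-1}(v'),\quad c=A^\#(s_m),\quad\beta=\frac1{s_m}+\sum_{i<m}\frac{v_i}{1-s_is_m},\quad\gamma=\frac1{1-s_m^2}.
\]
On $u=0$ we have $A=(1-z/s_m)A_1$, with $A_1\in\mathcal A_{n-1}(\rho_1)$ and $\rho_1=-s_m\rho$. There, for $i<m$,
\[
\Theta(s_i)=\chi_i\frac{A_1^\#(s_i)}{A_1(s_i)},\qquad\chi_i=\frac{1-s_is_m}{s_i-s_m}.
\]
We construct three sets of critical points.

\emph{The set $\Omega_0$.} At the points of $\mathcal P(m-1,n,\rho,t')$ we have $uc\ne0$, by $(*)$ or by Step~3. They continue to $D_{m-1,n}$ critical points of $F$.

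\emph{The set $\Omega_1$.} Put $u=\epsilon U$. At $\epsilon=0$, the equations $\partial_\eta F=\partial_uF=0$ become
\[
\partial_\eta F_0(0,\eta)=0,\qquad\partial_uF_0(0,\eta)=2c\beta/U^2 .
\]
The first is solved by the points $A_1\in\mathcal P(m-1,n-1,\rho_1,(\chi_it_i)_i)$, and $c\beta\ne0$ at these by $(*)$.

We also have $\partial_uF_0\ne0$ there. Otherwise $A$ would belong to $\mathcal P(m-1,n,\rho,t')$. The polynomials $E$ and $E_1$ attached to $A$ and $A_1$ would then satisfy $\widehat AE=\widehat A_1E_1$ at $x_1,\dots,x_{m-1}$. Since $\widehat A=-s_m^{-1}(x-x_m)\widehat A_1$ and $m-n\le m-2$, this forces $E_1=-s_m^{-1}(x-x_m)E$. Then $E_1(x_m)=0$, contrary to $(*)$.

Each $A_1$ therefore gives two opposite nonzero values of $U$. The Jacobian in $(\eta,U)$ is block triangular and invertible, so we obtain $D_{m-1,n-1}$ pairs of critical points.

\emph{The set $\Omega_2$.} Put $u=\epsilon^2U$. At $\epsilon=0$, \eqref{split} becomes $F_0+2\beta V+\gamma V^2$ with $V=c/U$. Its critical point in $V$ is $-\beta/\gamma$, with value $F_0-\beta^2/\gamma$. The identities
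\[
\frac1{1-s_is_j}-\frac{1-s_m^2}{(1-s_is_m)(1-s_js_m)}=\frac1{\chi_i\chi_j(1-s_is_j)},\qquad
\frac1{s_i}-\frac{1-s_m^2}{s_m(1-s_is_m)}=-\frac1{\chi_is_is_m}
\]
show that
\[
F_0-\beta^2/\gamma=s_m^{-2}\phi_{m-1}\big((-s_mv_i/\chi_i)_i\big)+\text{constant}.
\]
This function of $\eta$ has the nondegenerate critical points $\mathcal P(m-1,n-1,\rho_1,-s_mt')$, at which $c\beta\ne0$ by $(*)$. They continue to $D_{m-1,n-1}$ critical points of $F$.

For small $\epsilon\ne0$, all these points are nondegenerate. They are also regular, since on $u=0$ the condition $c\ne0$ keeps $A$ coprime to $A^\#$. The three sets are disjoint, because $u$ has exact order $1$, $\epsilon$, and $\epsilon^2$ on them. By \eqref{rec}, their total size is $D_{m,n}$.
\end{IEEEproof}

\begin{proposition}\label{galois}
Let $1\le n\le m$. The Galois group $G$ of the critical points over $\CC(t)$ contains $\Alt(D_{m,n})$. For general $t$, the critical values are distinct.
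\end{proposition}

\begin{IEEEproof}
We may assume $n\ge2$, and we use induction on $m$. The group $G$ is transitive because $I$ is irreducible. The solutions in Step~4 are power series in $\epsilon$ with coefficients algebraic over $\mathbb K=\CC(t')$. Conjugation of the coefficients and the substitution $\epsilon\mapsto-\epsilon$ generate a subgroup $G'\subseteq G$. It acts on $\Omega_0$, on the set of pairs in $\Omega_1$, and on $\Omega_2$ through the Galois groups of the three smaller problems. The substitution swaps the members of each pair and fixes the other points. Thus the orbits of $G'$ are $\Omega_0$, $\Omega_1$, and $\Omega_2$.

\emph{The case $m=n=2$.} Here $G$ contains a transposition. Specialize $t_1$ so that $\beta=0$ at $u=0$. At that point
\[
\tfrac12\phi_1'(v_1)=\frac{s_2-s_1}{s_1s_2(1-s_1^2)}\ne0,
\]
so $F_0'(0)\ne0$ by \eqref{tan}. By \eqref{split}, the critical equation reads
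\[
u^3\big(F_0'(u)+O(t_2)\big)=t_2^2\big(2\gamma c(0)^2+O(u)\big).
\]
It has three roots of order $t_2^{2/3}$, which are permuted cyclically around $t_2=0$. By (T3), $3$ divides $|G|$. Hence $G=\Sym(4)$.

Now let $m\ge3$, and put $d_0=D_{m-1,n}$ and $d_1=D_{m-1,n-1}$. Both are $1$ modulo $3$, so $d_0\ne3d_1$. Also $d_0\ne d_1$: for $n=2$ we have $d_0>1=d_1$, and for $n\ge3$ formula \eqref{D} gives $d_1-d_0\equiv3\pmod 9$.

\emph{$G'$ contains $\Alt(\Omega_0)$, acting trivially elsewhere.} There is nothing to prove if $n=m$. Otherwise let $G''\subseteq G'$ be the kernel of the action on $\Omega_1\cup\Omega_2$. The composition factors of $G'/G''$ are cyclic or $\Alt(d_1)$. If $d_0\ge5$, the composition factor $\Alt(d_0)$ of $G'$ must therefore occur in $G''\subseteq\Sym(\Omega_0)$, which proves the claim. The remaining case is $d_0=4$, $d_1=1$. There $G''$ contains the square of every element of $G'$, and hence every $3$-cycle on $\Omega_0$.

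\emph{$G'$ contains $\Alt(\Omega_2)$, acting trivially elsewhere.} There is nothing to prove if $n=2$. Otherwise let $\mathbb L_1$ and $\mathbb L_2$ be the splitting fields over $\mathbb K$ of the smaller problems that define $\Omega_1$ and $\Omega_2$, and put $\mathbb L=\mathbb L_1\cap\mathbb L_2$. The scaling $\sigma:t_i\mapsto-\chi_it_i/s_m$ extends to an isomorphism $\mathbb L_2\to\mathbb L_1$. Distinct normal subgroups of an alternating or symmetric group have distinct orders, so this isomorphism maps $\mathbb L$ onto itself. The branch divisor of $\mathbb L$ in the torus $(\CC^*)^{m-1}$ is thus invariant under $\sigma$.

The numbers $-\chi_i/s_m$ are multiplicatively independent, because the $s_i$ are algebraically independent. A Laurent polynomial that $\sigma$ multiplies by a constant is therefore a monomial, and the branch divisor is empty. The torus has abelian fundamental group, so $\mathbb L/\mathbb K$ is abelian. Consequently $\operatorname{Gal}(\mathbb L_1\mathbb L_2/\mathbb L_1)\cong\operatorname{Gal}(\mathbb L_2/\mathbb L)$ contains the commutator subgroup of $\operatorname{Gal}(\mathbb L_2/\mathbb K)$. That subgroup is $\Alt(d_1)$, also when $d_1=4$, by the case $m=n=2$.

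So each $3$-cycle on $\Omega_2$ is induced by an element of $G'$ that preserves every pair in $\Omega_1$. The square of this element is trivial on $\Omega_1$ and even on $\Omega_0$, and the previous claim removes its action on $\Omega_0$.

\emph{Conclusion.} Join two critical points if some $3$-cycle in $G$ moves both. The connected components have equal size, by transitivity. Each of $\Omega_0$ and $\Omega_2$ lies in one component, which is then a union of $G'$-orbits. If these two components were different, equality of their sizes would give $d_0=d_1$ or $d_0=3d_1$. If they were both $\Omega_0\cup\Omega_2$, then $d_0+d_1$ would divide $2d_1$, giving $d_0=d_1$. There is therefore a single component, and the $3$-cycles generate $\Alt(D_{m,n})$.

Since $G$ is $2$-transitive, the critical values are either all distinct or all equal. The members of a pair in $\Omega_1$ have values $F_0\pm2\epsilon U\partial_uF_0+O(\epsilon^2)$, which differ.
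\end{IEEEproof}

\subsection{Minimal Equations for the Feedback Capacity}

By \eqref{min} and Proposition~\ref{system}, for any noise of the form \eqref{pf}, $P^*(R)$ is the least value of \eqref{Jphi} over the designs that solve \eqref{crit} with $n\le m$ and $\rho=\pm2^{-R}$. The next theorem describes the result of eliminating $A$ and $E$.

\begin{theorem}\label{main}
Let $1\le n\le m$, and treat $f=(f_1,\dots,f_m)$, $g=(g_1,\dots,g_m)$, and $\rho$ as indeterminates. Clearing denominators in
\begin{equation}\label{prod}
\prod_{A\in\mathcal P(m,n,\rho,\rho r)}\big(P-J(A)\big)
\end{equation}
gives an irreducible polynomial $\Phi_{m,n}\in\mathbb Z[f,g,\rho,P]$ of degree $D_{m,n}$ in $P$, with the following properties.
\begin{enumerate}
\item For every ARMA$(m,m)$ noise and every $\Pb>0$, there are an $n\le m$ and a sign such that $R=\Cf(\Pb)$ satisfies
\begin{equation}\label{eq}
\Phi_{m,n}(f,g,\pm2^{-R},\Pb)=0 .
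\end{equation}
Moreover, $P^*(R)$ always has degree at most $\max_nD_{m,n}$ over $\QQ(f,g,2^{-R})$.
\item For each $n$ and each sign, \eqref{eq} holds on a nonempty open set of $(f,g,R)$. Every polynomial over $\QQ$ that can replace $\Phi_{m,n}$ on this set is a multiple of it.
\item The Galois group of $\Phi_{m,n}$ over $\QQ(f,g,\rho)$ contains $\Alt(D_{m,n})$. If $D_{m,n}\ge5$, then at almost every point of that open set, $P^*(R)$ cannot be obtained from $f,g,2^{-R}$ by any finite sequence of arithmetic operations, radicals, and solutions of polynomial equations of degree less than $D_{m,n}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $(f,g,\rho)$ are algebraically independent, then so are $(s,t,\rho)$, and Propositions~\ref{count} and~\ref{galois} apply. An automorphism over $\QQ(f,g,\rho)$ permutes the pairs $(s_i,r_i)$, and hence permutes the critical values. So \eqref{prod} has coefficients in that field. Its roots are distinct and its Galois group contains $G$. In particular it is irreducible, and Gauss's lemma gives $\Phi_{m,n}$.

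1) When $(f,g,2^{-R})$ are algebraically independent, the optimal design contributes a factor to one of the products \eqref{prod}. Such points are dense and $P^*$ is continuous, so the product of the $2m$ expressions in \eqref{eq} vanishes everywhere.

For the degree bound, take a line with rational direction through the given point $(f,g,2^{-R})$ on which none of these $2m$ polynomials vanishes identically. One of them annihilates $P^*$ along a sequence on the line tending to the point. Divide it by the largest possible power of the line parameter and pass to the limit. This gives a nonzero equation for $P^*(R)$ over $\QQ(f,g,2^{-R})$.

2) Fix real algebraically independent $s_i,\rho\in(-1,1)$, with $\rho$ of the required sign. Take a regular design $A$ with distinct roots, and a small real $E$ such that $E/\Pi>0$ on $[-2,2]$. Since $\Gamma$ is a local diffeomorphism at $0$, there is a small real $v$ with $\Gamma(v)=\Psi(A,E)$. Define $H$ by \eqref{pf} with $r_i=v_i/(\rho\Theta(s_i))$. Then $A$ is critical and $O=O_v/\rho$. As $v$ is small, neither $H$ nor $O$ vanishes in the closed disc. Comparing residues at the $x_i$ gives
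\[
O_v(z)O_v(1/z)=\nu_0+\widehat A(x)E(x)/\Pi(x),
\]
with a constant $\nu_0$ close to $1$. Evaluating at $z=a_j$ shows that $\nu=\nu_0/\rho^2$, and the last term is positive on the circle. Hence $A$ is certified.

These triples $(A,E,v)$ are Zariski dense in $I$, so one of them has general $t$ and is nondegenerate. Lemma~\ref{cert} now provides an open set on which the optimal design has order $n$ and the given sign. At its algebraically independent points, $\Phi_{m,n}$ is the minimal polynomial of $P^*(R)$ up to a scalar. Continuity gives \eqref{eq} on the whole set, and Gauss's lemma gives the divisibility.

3) Almost every point has algebraically independent coordinates. A tower of extensions of the stated kind has a Galois closure whose composition factors are cyclic or are subquotients of $\Sym(D_{m,n}-1)$. The simple group $\Alt(D_{m,n})$ is neither.
\end{IEEEproof}

We now compare with \cite[Theorem~3]{FZ}. In the present notation, that bound uses the designs with distinct roots that satisfy
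\begin{equation}\label{fz}
H(a_1)=\dots=H(a_n)=c\in\mathbb R\setminus\{0\}.
\end{equation}
For these, $X=c(\Theta/\rho-1)$ and $J=c^2(\rho^{-2}-1)$. When $n=1$, condition \eqref{fz} is no restriction, and
\[
\Phi_{m,1}=\rho^2Q(-\rho)^2P-(1-\rho^2)N(-\rho)^2 .
\]
So the scalar bound is tight on an open set for every $m$, and for $m=1$ we recover Kim's quartic. For $n\ge2$, the bound is rarely tight.

\begin{proposition}\label{strict}
Fix a nonwhite ARMA noise and $n\ge2$. If the order-$n$ bound of \cite{FZ} equals $\Cf(\Pb)$ for infinitely many $\Pb$, then $H=H_1\circ\mathcal B$, where $H_1$ is rational and $\mathcal B$ is a Blaschke product of degree $n$ with $\mathcal B(0)=0$.
\end{proposition}

\begin{IEEEproof}
Under \eqref{fz}, $\nu_j=(c/\rho)\,[\,c/\rho+H'(a_j)/\Theta'(a_j)\,]$. By Lemma~\ref{cert}, the design is critical exactly when $\beta=H'(a_j)/\Theta'(a_j)$ is independent of $j$. The critical designs satisfying \eqref{fz} form an infinite semialgebraic set, with finitely many points for each $c$. This set therefore contains an analytic arc, parametrized by $c$, on which all $H'(a_j)\ne0$.

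Along the arc, $\dot a_j=1/H'(a_j)$, and so $\dot\Theta(a_j)=-1/\beta$. The rational function $\dot\Theta/\Theta+(1/\Theta-\Theta)/\beta$ has no poles at the $a_j$ and is odd under $z\mapsto1/z$. It thus has no poles at all, and vanishes. Hence $\dot\Theta(z)=(\Theta(z)^2-1)/\beta$, a differential equation that is the same for every $z$.

Fix a point $\Theta_0$ of the arc. By uniqueness of solutions, the $n$ zeros of each $\Theta$ on the arc form a full fiber of $\Theta_0$. So $H$ is constant on infinitely many fibers of $\Theta_0$. It then equals its average over fibers, which is a rational function of $\Theta_0$. Take $\mathcal B=(\Theta_0-\Theta_0(0))/(1-\Theta_0(0)\Theta_0)$.
\end{IEEEproof}

The tight second-order example in \cite{FZ} is the case $\mathcal B=z^2$.

\subsection{Closed Forms and Feedback Coding}

We first write out the power of low-order designs. No assumption on the poles is needed here. For $n=1$,
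\begin{equation}\label{J1}
J_1=(\rho^{-2}-1)H(-\rho)^2 .
\end{equation}

For $n=2$, let $A=1+\alpha z+\rho z^2$, which is a design when $|\alpha|<1+\rho$. Let $b_0+b_1z$ be the remainder of $H$ modulo $z^2+\alpha z+\rho$. The power depends only on this remainder, and the computation behind \eqref{J}, now with $O(0)=b_0/\rho$, gives
\begin{equation}\label{J2}
J_2(\alpha)=(1-\rho^2)\Big(\frac{b_0^2}{\rho^2}+b_1^2\Big)-\frac{2(1-\rho)}{\rho}\,\alpha b_0b_1 .
\end{equation}
With $\Delta=Q(a_1)Q(a_2)$, the functions $\Delta$, $\Delta b_0$, $\Delta b_1$, and $M=\Delta^2J_2$ are polynomials in $\alpha$. Put
\begin{equation}\label{Lam}
\Lambda(\alpha)=\Delta^3J_2'=M'\Delta-2M\Delta' .
\end{equation}

For $n=3$ we need only ARMA$(1,3)$ noises. Put $s=f_1$, $e=1+\rho s$, and $\delta=1-\rho^2$, and write $H=1+h_1z+h_2z^2+h_3z^3/(1-sz)$. For real parameters $(\tau,\mu)$, define
\begin{gather}
\xi=\tau(1+s\mu),\qquad\theta=\delta-\xi,\qquad\omega=\tau\mu-\rho\delta/e,\nonumber\\
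\alpha_1=\frac{(1-s^2)\mu-\rho-s}{e^2}-\frac{s(\rho s+\theta)}e,\qquad\alpha_2=\theta+\rho\alpha_1,\label{par}\\
\widetilde\omega=\frac{\rho^2\delta}e+\Big(1+\frac\delta{e^2}-\frac{2\rho^2}e\Big)\xi-\frac{\xi^2}e+\frac{\rho e+\rho+s}{e^2}\,\tau\mu-\frac{1-s^2}{e^2}\,\tau\mu^2,\nonumber
\end{gather}
and
\begin{align}
J_3={}&\|H\|^2+\rho^{-2}-\frac2\rho(\rho+h_1\theta+h_2\omega+g_3\widetilde\omega)-(h_1\rho+h_2\theta+h_3\omega)^2\nonumber\\
&-\big(h_2\rho+h_3(\theta+s\omega)\big)^2-\frac{h_3^2(\rho+s\theta+s^2\omega)^2}{1-s^2}.\label{J3}
\end{align}
By inspection, $J_3=K_0+K_1(\mu)\tau+K_2(\mu)\tau^2$, where $K_0$ is constant and $K_1,K_2$ are polynomials of degree at most two.

\begin{theorem}\label{closed}
For every ARMA$(2,2)$ or ARMA$(1,3)$ noise and every $R>0$, the power $P^*(R)$ is the least of the following numbers, taken over $\rho=\pm2^{-R}$.
\begin{enumerate}
\item The value $J_1$.
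\item The values $J_2(\alpha)$ at the real roots of $\Lambda$ with $|\alpha|<1+\rho$. Here $\deg\Lambda\le4$.
\item For ARMA$(1,3)$ only, the values $K_0-K_1^2/(4K_2)$ at those real roots $\mu$ of $2K_1'K_2-K_1K_2'$ for which $K_2\ne0$ and \eqref{par}, with $\tau=-K_1/(2K_2)$, gives a design. This polynomial has degree at most three.
\end{enumerate}
A polynomial that vanishes identically contributes no candidates. The SK code of the minimizing design achieves the feedback capacity.
\end{theorem}

\begin{IEEEproof}
Let $d=\max\{q-p,0\}$. A general $H$ is a polynomial of degree $d$ plus simple fractions. As $\alpha\to\infty$, we have $\theta_j=O(\alpha^j)$ and $\Theta(s_i)=O(1)$. By \eqref{J}, it follows that
\begin{equation}\label{deg}
\deg\Delta\le p,\qquad\deg M\le2p+\max\{d,2d-2\}.
\end{equation}
These bounds extend to all coefficients by continuity. For $(p,q)=(1,3)$ they give $\deg\Lambda\le4$. For $(2,2)$ they do too, since the terms of degree five in \eqref{Lam} cancel.

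Next let $A$ be a design of order three. Put $\theta=\theta_1=\alpha_2-\rho\alpha_1$ and $\xi=\delta-\theta$. Direct multiplication gives
\[
U(z):=\frac1z\Big(\frac{z+\rho}{1+\rho z}-\Theta(z)\Big)=\frac{\xi(1-z^2)}{(1+\rho z)A(z)},\qquad\theta_2=\xi\alpha_1-\rho\theta .
\]
Since $\Theta$ has degree three, $\xi\ne0$. Define $\tau=U(s)\ne0$ and $\mu=(U(0)-U(s))/(s\tau)$, taking limits here and below if $s=0$. Then $\xi=\tau(1+s\mu)$ and $eA(s)=(1-s^2)(1+s\mu)$. Solving for $\alpha_1$ gives \eqref{par}, so $(\tau,\mu)$ are smooth coordinates on the designs. The definition of $U$ and the formula for $\theta_2$ give
\[
\sum_{j\ge2}\theta_js^{j-2}=\omega,\qquad\sum_{j\ge3}\theta_js^{j-3}=\frac{\omega-\theta_2}s=\widetilde\omega .
\]
As $h_3-sh_2=g_3$, formula \eqref{J} becomes \eqref{J3}. The critical equations are $K_1+2\tau K_2=0$ and $K_1'+\tau K_2'=0$. Eliminating $\tau$ gives the stated cubic.

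Every candidate is thus the power of a design of rate $R$, and by \eqref{min} it remains to see that the optimum is among them. For white noise it is $J_1$. Otherwise the optimal design is critical and unique. It could be missed only if its polynomial vanished identically, or if $K_1=K_2=0$ at its value of $\mu$. In each of these cases $J$ would be constant along a curve through it, contradicting uniqueness.
\end{IEEEproof}

The roots of the minimizing $A$ are the unstable modes of the plant to be tracked by the Kalman filter. The optimal stationary input is $\mathbf x=(\Theta O/H-1)\mathbf v$, with $O$ given by \eqref{J}.

\begin{example}
Let $H=1+g_1z+g_2z^2$ with $g_2\ne0$. Then $b_0=1-g_2\rho$ and $b_1=g_1-g_2\alpha$. Put $\vartheta=2-\rho(1-\rho)g_2>0$. The function $J_2$ is quadratic, with leading coefficient $(1-\rho)g_2\vartheta/\rho$ and vertex
\[
\alpha^*=\frac{g_1(1+g_2\rho^2)}{g_2\vartheta}.
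\]
At $\alpha=\pm(1+\rho)$ it takes the two values of $J_1$. An interior minimum requires $\rho=\operatorname{sgn}(g_2)2^{-R}$, and with this $\rho$,
\[
P^*(R)=\begin{cases}
(1-g_2\rho)^2\Big[\dfrac1{\rho^2}-1-\dfrac{(1-\rho)g_1^2}{\rho g_2\vartheta}\Big],&|\alpha^*|<1+\rho,\\[3mm]
(\rho^{-2}-1)\,(1-|g_1\rho|+g_2\rho^2)^2,&\text{otherwise}.
\end{cases}
\]
The order-two equations of \cite{FZ} give the first line without the term in $g_1^2$. For $g_1=0.1$, $g_2=0.5$, and $\Pb=10$, the formula gives $\Cf\approx1.9194$.
\end{example}

We finally show that Theorem~\ref{closed} covers all the orders for which such a result is possible.

\begin{theorem}\label{class}
Fix $p,q\ge0$.
\begin{enumerate}
\item $P^*(R)$ is expressible by radicals over $\QQ(f,g,2^{-R})$, for all ARMA$(p,q)$ noises and all $R>0$, if and only if $p,q\le2$, or $p\le1$ and $q\le3$.
\item $2^{\Cf(\Pb)}$ is expressible by radicals over $\QQ(f,g,\Pb)$, for all ARMA$(p,q)$ noises and all $\Pb>0$, if and only if $p,q\le1$.
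\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{closed} and from the quartic $\Phi_{1,1}$. For necessity it is enough to treat the minimal excluded orders. These are $(0,4)$, $(2,3)$, and $(3,0)$ in part 1), and $(0,2)$ and $(2,0)$ in part 2).

\emph{Open sets with a prescribed optimal order.} Let $n\in\{1,2\}$ and $0<\rho<1$. For small $\epsilon>0$, take $H=1+\epsilon z^n$ or $H=1/(1-\epsilon z^n)$, and $A=1+\rho z^n$. When $n=2$, the function $J_2$ is even, with $J_2''(0)=4\epsilon(1-\rho)/\rho+O(\epsilon^2)$. So $A$ is a nondegenerate critical point. Up to terms of order $\epsilon^2$,
\[
O=\rho^{-1}+\epsilon\rho z^n,\qquad\nu=\rho^{-2}-\epsilon(\rho+\rho^{-1}),\qquad\min_{|z|=1}|O|^2=\rho^{-2}-2\epsilon .
\]
Thus $A$ is certified. By Lemma~\ref{cert}, each of the five families has a point with algebraically independent $(f,g,\rho)$ at which the optimal order is $2$ in part 1), and $1$ in part 2).

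\emph{Part 1).} By \eqref{deg}, $\Lambda$ has degree at most $5$, $6$, and $7$, respectively; in the last case the leading terms cancel. We show that it is irreducible of that degree, with a primitive nonsolvable Galois group $G$. This suffices. Indeed, $J_2$ is a rational function of degree at most six, so it cannot take one value at five critical points. By primitivity the critical values are then distinct. Hence $P^*(R)$ generates the same field as the optimal $\alpha$.

In the first two cases, use the coefficients of $W=\rho(H-1)$ as parameters. By \eqref{J}, the roots of $\Lambda$ are the critical points of
\[
F=2\langle W,\Theta\rangle+\sum_{j\ge1}\langle W,z^j\Theta\rangle^2 .
\]
Specialize to $\rho=0$, so that $\Theta=z(\alpha+z)/(1+\alpha z)$. A free term $wz$ in $W$ then contributes just $2w\alpha$ to $F$. Therefore $F'$ is $2w$ plus a rational function independent of $w$, and its reduced numerator is irreducible.

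For $(0,4)$, this numerator is a quintic, so $G$ is transitive of degree five. Specialize further to $W=\epsilon(wz+z^4)$, divide $F'$ by $2\epsilon$, and set $\epsilon=0$. The result is the irreducible cubic $w+2\alpha-4\alpha^3$. By (T3), $3$ divides $|G|$, and (T4) shows that $G$ is not solvable.

For $(2,3)$, write $W=wz+z(w_1+w_2z)/Q$. Then $F'-2w$ has triple poles at $-1/s_1$ and $-1/s_2$ and vanishes at infinity. So $G$ is transitive of degree six. Specialize further to $W=wz+z/(1-sz)^2$. Now $\langle W,z^j\Theta\rangle=\frac{d}{ds}(s^j\Theta(s))$ for $j\ge1$, so $F'$ has a single pole, of order five. Its reduced numerator is an irreducible quintic. Thus $5$ divides $|G|$, and (T4) applies.

For $(3,0)$, the polynomial $\widetilde\Lambda=\rho\Lambda/(1-\rho)$ has coefficients in $\mathbb Z[f,\rho]$, by \eqref{J2} and because $b_0=1$ at $\rho=0$. First specialize to $\rho=0$ and $Q=1-z-f_3z^3$, and put $a=-\alpha$. Then $\Delta=Q(a)$ and $\langle H,\Theta\rangle=1+f_3(a+a^2)/Q(a)$, so
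\[
\widetilde\Lambda=-2\Delta^3\,\partial_\alpha\langle H,\Theta\rangle=2f_3\,(1-a-f_3a^3)\,\big(1+2a-a^2+f_3(2a^3+a^4)\big).
\]
The cubic and the quartic are linear in $f_3$ with coprime coefficients, and hence irreducible over $\QQ(f_3)$.

Next specialize to $\rho=-1$ and $Q=1+z+z^2-z^3$ over $\mathbb F_3$. Then
\[
\Delta=\alpha^3-\alpha^2+\alpha+1,\qquad\Delta b_0=\alpha^3+\alpha^2+\alpha-1,\qquad\Delta b_1=\alpha^2+\alpha,
\]
and $\widetilde\Lambda=(\alpha\Delta^3b_0b_1)'=-\alpha(\alpha^6-\alpha^5-1)$. The sextic is irreducible. To check this, pass to its reciprocal $y^6+y-1$. A root of degree at most three over $\mathbb F_3$ would satisfy $y^8=1$ or $y^{26}=1$. Since $y^6=1-y$, it would satisfy $y^2(1-y)=1$ or $y(1-y)^2=\pm1$. Each of these three cubics is coprime to $y^6+y-1$.

The factorization types $(3,4)$ and $(1,6)$ force $\widetilde\Lambda$ to be irreducible of degree seven. The first also shows that $4$ divides $|G|$. Since $4\nmid42$, the group is not solvable.

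\emph{Part 2).} By \eqref{J1}, $a=-\rho$ is a root of $(1-a^2)N(a)^2-\Pb a^2Q(a)^2$. This sextic is linear in $\Pb$ with coprime coefficients, so it is irreducible. For $(0,2)$, specialize to $N=(1-z)^2$. The sextic becomes $(1+a)(1-a)^5-\Pb a^2$, which has a $5$-cycle around $\Pb=0$. For $(2,0)$, specialize to $Q=(1-z)^2$. The sextic then has the irreducible quintic factor $1+a-\Pb a^2(1-a)^3$. In both cases, (T3) and (T4) show that the Galois group is not solvable.
\end{IEEEproof}

\section{Conclusion}

We have obtained the minimal polynomial equations that relate feedback capacity and power for ARMA noises of any order, together with their exact degrees in the power. We have also determined all orders for which the relation can be solved in radicals, and given the formulas and optimal codes in those cases. The degree $D_{m,m}=(3^m-1)/2$ limits how far the polynomial system of \cite{LH} can be simplified. It is no obstacle to numerical evaluation, for which the convex programs of \cite{Gat,SKH} remain available.

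Several questions are left open. We have not determined the degree of $\Phi_{m,n}$ in $\rho$ for $n\ge2$, nor the exact degrees for subfamilies such as purely autoregressive noises of arbitrary order. It would also be of interest to know whether the Galois group in Theorem~\ref{main} is always the full symmetric group.

\end{document}
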